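# ON THE CHOICE OF ABSOLUTE NORM IN THE SCALED EXTRAPOLATED MODULUS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modulus algorithm for the *linear complementarity problem* (*LCP*) with a P-matrix converges when a scaled Cayley transform of the matrix is a contraction in some absolute norm. The norms in use are weighted $p$-norms, and we ask what the others can add. Known Banach lattice results imply that they improve on the best weighted Euclidean contraction factor by at most Grothendieck's constant $K_G$. We prove that this constant is best possible, even for strictly diagonally dominant matrices and optimal scalings, and that the best factor is NP-hard to approximate within any ratio below $\pi/2$. General absolute norms cover more matrices than all weighted $p$-norms together, but there is a P-matrix of order four for which no scaling and no norm give a contraction. In dimension at least three, the weighted $p$-norms are the only absolute norms in which contractivity always passes to the reduced problems of the block algorithm. For an arbitrary absolute norm, a factor below $1/\sqrt2$ still guarantees local convergence at nondegenerate solutions of all reduced problems, and this threshold cannot be raised.

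**Key words.** LCP, P-matrices, $H_+$-matrices, diagonally stable matrices, (block) modulus algorithm, scaled extrapolation, absolute norms, Grothendieck's constant

**AMS subject classifications.** 65F10, 15A60, 90C33

## 1. Introduction and preliminaries.

Given $A\in\mathbb R^{n,n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* (*LCP*) asks for $x\in\mathbb R^n$ such that

$$r:=Ax+q\ge0,\qquad x\ge0,\qquad r^Tx=0. \tag{1.1}$$

Throughout, $A$ is a *P-matrix*, that is, its principal minors are positive. This holds iff (1.1) has exactly one solution for every $q$, and also iff no $x\ne0$ satisfies $x_i(Ax)_i\le0$ for all $i$. Principal submatrices, Schur complements, and positive row scalings of P-matrices are again P-matrices (see [6]).

We use the following terminology. A *scaling* is a diagonal matrix with positive diagonal, and a *signature* is a diagonal matrix with diagonal entries $\pm1$. Moduli and inequalities are understood componentwise. A norm on $\mathbb R^n$ is *absolute* if $\|\,|y|\,\|=\|y\|$ for all $y$ or, equivalently, if $|y|\le|y'|$ implies $\|y\|\le\|y'\|$. Matrix norms are always the induced ones. A *weighted $p$-norm* has the form $\|Wy\|_p$, with $W$ a scaling and $1\le p\le\infty$. The matrix $A$ is *diagonally stable* if $YA+A^TY$ is positive definite for some scaling $Y$. It is an *$H_+$-matrix* if its diagonal is positive and $AY$ is strictly diagonally dominant (SDD) by rows for some scaling $Y$.

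For a scaling $E=\mathrm{diag}(e_1,\dots,e_n)$, the substitution $x=|z|+z$, $Er=|z|-z$ turns (1.1) into a fixed-point equation, with the iteration

$$z^{(m+1)}=D_E|z^{(m)}|+b,\qquad D_E=D_E(A):=(I+EA)^{-1}(I-EA), \tag{1.2}$$

where $b:=-(I+EA)^{-1}Eq$. It converges from every starting vector if $\|D_E\|<1$ in some absolute norm.

The *modulus algorithm* of van Bokhoven [21] and its block form by Kappel and Watson [12] work in cycles. A cycle iterates until some signs of the solution are certain and then eliminates the corresponding unknowns. Schäfer [20] treated further matrix classes, and Hadjidimos and Tzoumas [9] introduced extrapolation, working in the Euclidean norm. Hadjidimos, Lapidakis, and Tzoumas [8] stated the convergence criterion for an arbitrary absolute norm. For $H_+$-matrices they chose $E=(\mathrm{diag}(A))^{-1}$ and a weighted maximum norm, and they showed that their bound on the contraction factor does not grow from one cycle to the next. For related elimination and splitting methods see [18], [1], and the recent survey [14].

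The change of norm between [9] and [8] raises the question studied here: *how much can be gained by choosing the absolute norm freely?* Let $\alpha(D)$ be the infimum of $\|D\|$ over all absolute norms, and $\alpha_p(D)$ the infimum over the weighted $p$-norms. Put

$$c(A):=\inf_E\alpha(D_E),\qquad c_p(A):=\inf_E\alpha_p(D_E). \tag{1.3}$$

Since $D_E\to I$ as $E\to O$, we have $c(A)\le c_p(A)\le1$.

The closest earlier results come from outside the LCP literature. Friedland [7] characterized $\alpha(D)$ by a generalized spectral radius formula. Krivine's form of Grothendieck's inequality [15, Theorem 1.f.14] and the change-of-density principle (see [10], [11]) give, in our notation, $c_2(A)\le c_p(A)$ and $c_2(A)\le K_Gc(A)$. We include short proofs of these two bounds but do not claim them as new.

In section 2, we prove that $K_G$ is the exact constant and deduce that $c(A)$ is hard to approximate. In section 3, we construct a P-matrix with $c(A)=1$. In section 4, we determine the norms in which contractivity survives a cycle and examine what remains true for the others. Section 5 gives two explicit examples, and section 6 collects some remarks.

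## 2. The "best" absolute norm.

### 2.1. Introduction.

We first note that nothing is lost by considering absolute norms only.

LEMMA 2.1. *If $z\mapsto D|z|+b$ has Lipschitz constant $\gamma$ in some norm $\nu$ on $\mathbb R^n$, then $\alpha(D)\le\gamma$.*

*Proof.* The map is affine on each orthant, so $\nu(DSy)\le\gamma\nu(y)$ for every signature $S$. Let $\kappa$ be the largest $\nu$-norm of a signature. For $\varepsilon>0$, the norm

$$\|y\|:=\max_S\nu(DSy)+\varepsilon\max_S\nu(Sy)$$

is absolute, and $\|Dy\|\le(\gamma+\varepsilon\kappa)\nu(Dy)\le(\gamma+\varepsilon\kappa)\|y\|$. ∎

We shall let matrices act on vectors whose components are themselves vectors. Let $\mathcal V$ be a Euclidean space of any finite dimension. For $v\in\mathcal V^n$ we set $(Dv)_i:=\sum_jd_{ij}v_j$, and $|v|\in\mathbb R^n$ denotes the vector of the lengths $|v_i|$. For $x\in\mathcal V^n$,

$$v=(I+EA)x\quad\Longrightarrow\quad D_Ev=(I-EA)x, \tag{2.1}$$

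and therefore

$$|v_i|^2-|(D_Ev)_i|^2=4e_i\langle x_i,(Ax)_i\rangle,\qquad i=1(1)n. \tag{2.2}$$

The following duality statement is standard (cf. [3], [2]).

LEMMA 2.2. (i) *For $\lambda\ge0$, we have $\alpha_2(D)\ge\lambda$ iff $|Dv|\ge\lambda|v|$ for some $\mathcal V$ and some nonzero $v\in\mathcal V^n$.*

(ii) *For any scaling $E$, we have $\alpha_2(D_E)<1$ iff $A$ is diagonally stable.*

*Proof.* (i) Given such a $v$ and a scaling $W=\mathrm{diag}(w_i)$, expansion in an orthonormal basis of $\mathcal V$ yields

$$\lambda^2\sum_iw_i^2|v_i|^2\le\sum_iw_i^2|(Dv)_i|^2\le\|WDW^{-1}\|_2^2\sum_iw_i^2|v_i|^2 .$$

Suppose there is no such $v$. As $X$ ranges over the Gram matrices of trace one, the diagonals of $DXD^T-\lambda^2X$ form a compact convex set disjoint from the nonnegative orthant. Hence some linear functional with nonnegative coefficients is negative on this set. By compactness the coefficients can be taken positive. They form a scaling $Y$ for which $\lambda^2Y-D^TYD$ is positive definite, so $\alpha_2(D)<\lambda$.

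(ii) By (2.2) with $\mathcal V=\mathbb R$, we have $\|Wv\|_2^2-\|WD_Ev\|_2^2=4x^TW^2EAx$, and $W^2E$ ranges over all scalings. ∎

### 2.2. The upper bound.

For $B\in\mathbb R^{m,m}$ define

$$\beta(B):=\max_{t_j=\pm1}\sum_i|(Bt)_i|,\qquad \sigma(B):=\max_{t_j\in\mathbb R^m,\ |t_j|=1}\sum_i|(Bt)_i| .$$

By convexity, neither maximum changes if we only require $|t_j|\le1$. Nor does $\sigma(B)$ increase if $\mathbb R^m$ is replaced by a larger space. The real *Grothendieck constant* is $K_G:=\sup\sigma(B)/\beta(B)$, over all $m$ and all $B\ne O$. It satisfies $1.67<K_G<1.79$ (see [16]). Krivine [13] proved that $\sum_i|(Bt)_i|\le\sqrt2\,\beta(B)$ when the unit vectors $t_j$ lie in a plane.

LEMMA 2.3. *For every absolute norm and every $v\in\mathcal V^n$,*

$$\big\|\,|Dv|\,\big\|\le K\,\|D\|\,\big\|\,|v|\,\big\|$$

*with $K=K_G$. One may take $K=\sqrt2$ if $\dim\mathcal V=2$, and $K=1$ for a weighted $p$-norm.*

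*Proof.* Choose $y\ge0$ of dual norm one with $y^T|Dv|=\|\,|Dv|\,\|$, and set $b_{ij}:=y_id_{ij}|v_j|$. Then $\beta(B)\le\|D\|\,\|\,|v|\,\|$. Writing $v_j=|v_j|t_j$ with unit vectors $t_j$, we have $\sum_i|(Bt)_i|=y^T|Dv|$. This gives the first two values of $K$.

For a weighted $p$-norm with $p<\infty$, let $\xi$ be a standard Gaussian vector in $\mathcal V$. Apply $\|Dz\|^p\le\|D\|^p\|z\|^p$ to $z_i=\langle\xi,v_i\rangle$ and take expectations. For $p=\infty$, use $|Dv|\le|D|\,|v|$ and $\|\,|D|\,\|=\|D\|$. ∎

Applying Lemma 2.3 to a nonzero $v$ with $|Dv|\ge\alpha_2(D)|v|$, we obtain the following.

COROLLARY 2.1. *Every P-matrix satisfies $c_2(A)\le K_Gc(A)$ and $c_2(A)\le c_p(A)$, $1\le p\le\infty$. In particular, $c_p(A)<1$ for some $p$ iff $A$ is diagonally stable.*

### 2.3. Sharpness of the bound.

A matrix that is extremal for Lemma 2.3 need not be extremal for Corollary 2.1, since the gap must persist under every choice of weights and every scaling $E$. The next construction achieves this. Its use of pairs of indices is akin to the reduction of Poljak and Rohn [17] for interval matrices.

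Let $B\in\mathbb R^{m,m}$ and $n=2m^2$. Index the coordinates of $\mathbb R^n$ by triples $(\ell,i,j)$, with $\ell\in\{0,1\}$ and $i,j=1(1)m$. Define a matrix $T$ and an absolute norm by

$$(Tz)_{\ell,i,j}:=\sum_{k=1}^mb_{ik}\sum_{h=1}^mz_{1-\ell,h,k},\qquad \|z\|_*:=\max_{\ell,j}\sum_{i=1}^m|z_{\ell,i,j}|. \tag{2.3}$$

THEOREM 2.1. *If $0<\beta(B)<1$, then $A_B:=(I-T)(I+T)^{-1}$ is a P-matrix, and*

$$c(A_B)=\beta(B),\qquad c_2(A_B)=\min\{1,\sigma(B)\}.$$

*Proof.* Write $A,\beta,\sigma$ for $A_B,\beta(B),\sigma(B)$. Each inner sum in the definition of $Tz$ has modulus at most $\|z\|_*$. The same holds for vector components. Hence

$$\|T\|_*\le\beta,\qquad \big\|\,|Tv|\,\big\|_*\le\sigma\big\|\,|v|\,\big\|_*\quad\forall\,v\in\mathcal V^n. \tag{2.4}$$

Thus $A$ is well defined, $I+A=2(I+T)^{-1}$, and $D_I(A)=T$. If $x\ne0$ satisfied $x_i(Ax)_i\le0$ for all $i$, then (2.2) would give a real $v\ne0$ with $|Tv|\ge|v|$, contrary to $\|T\|_*<1$. So $A$ is a P-matrix. By (2.4) and Lemma 2.2(i), $c(A)\le\beta$ and $c_2(A)\le\min\{1,\sigma\}$.

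For the reverse inequalities, fix any scaling $E$ and put $\Theta:=(I-E)(I+E)^{-1}$. Its diagonal entries $\theta_a$ lie in $(-1,1)$. Taking $x=v+Tv$ in (2.1), so that $Ax=v-Tv$, we find

$$w=(I+E)(v+\Theta Tv)\quad\Longrightarrow\quad D_Ew=(I+E)(\Theta v+Tv). \tag{2.5}$$

*The Euclidean factor.* Choose unit vectors $t_j\in\mathbb R^m$ such that $f:=Bt$ satisfies $\sum_i|f_i|=\sigma$. Let $\iota_0,\iota_1$ embed $\mathbb R^m$ isometrically onto two orthogonal subspaces of $\mathbb R^{2m}$, and set

$$v_{\ell,i,j}:=|f_i|\,\iota_\ell(t_j),\qquad\text{so that}\qquad (Tv)_{\ell,i,j}=\sigma\,\iota_{1-\ell}(f_i).$$

At every index $a$, the vector $(Tv)_a$ is orthogonal to $v_a$ and has length $\sigma|v_a|$. By (2.5), if $v_a\neq0$, then

$$\frac{|(D_Ew)_a|^2}{|w_a|^2}=\frac{\theta_a^2+\sigma^2}{1+\theta_a^2\sigma^2}\ge\min\{1,\sigma^2\},$$

and if $v_a=0$, then $w_a=0$. Lemma 2.2(i) gives $\alpha_2(D_E)\ge\min\{1,\sigma\}$.

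*The absolute factor.* Now choose $t_j=\pm1$ such that $f:=Bt$ satisfies $\sum_i|f_i|=\beta$. For $\varepsilon=\pm1$ set $v^\varepsilon_{\ell,i,j}:=\varepsilon^\ell|f_i|t_j$. Then

$$(Tv^\varepsilon)_{\ell,i,j}=\beta\varepsilon^{1-\ell}f_i,\qquad\text{that is,}\qquad Tv^\varepsilon=\varepsilon\beta Sv^\varepsilon,$$

with a signature $S$ independent of $\varepsilon$. The vector $u:=(I+E)|v^\varepsilon|\ne0$ is also independent of $\varepsilon$. The vectors $w^\varepsilon$ of (2.5) satisfy

$$|w^\varepsilon|=|u+\varepsilon\beta\,\Theta Su|,\qquad |D_Ew^\varepsilon|=\beta\,|u+\varepsilon\beta^{-1}\Theta Su| .$$

Given any absolute norm, let $\varphi(\tau):=\|u+\tau\Theta Su\|+\|u-\tau\Theta Su\|$. This function is positive, even, and convex, hence nondecreasing for $\tau\ge0$. Adding the two inequalities $\|D_Ew^\varepsilon\|\le\|D_E\|\,\|w^\varepsilon\|$, we get

$$\beta\varphi(\beta)\le\beta\varphi(1/\beta)\le\|D_E\|\,\varphi(\beta).$$

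Therefore $\|D_E\|\ge\beta$. ∎

THEOREM 2.2. *The constant $K_G$ in $c_2(A)\le K_Gc(A)$ is the smallest one valid for all orders, even among SDD matrices with positive diagonal. Moreover, every pair $(a,a')$ with*

$$0<a<1,\qquad a\le a'\le1,\qquad a'<K_Ga$$

*equals $(c(A),c_2(A))$ for some P-matrix $A$. In particular, $c(A)<1/K_G$ implies that $A$ is diagonally stable, and $1/K_G$ cannot be replaced by a larger number.*

*Proof.* For $m\ge2$, the ratio $\sigma/\beta$ is continuous on the connected set $\mathbb R^{m,m}\setminus\{O\}$, and it equals one at $B=I$. So, as $m$ varies, it takes every value in $[1,K_G)$. Choose $B$ with ratio $a'/a$, normalize it to $\beta(B)=a$, and apply Theorem 2.1. The choice $a'=1$, together with Corollary 2.1, gives the last assertion.

If instead we multiply $B$ by a positive number so small that $\|T\|_\infty\le1/4$, then $\sigma(B)\le m\|B\|_\infty=\|T\|_\infty<1$ and

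$$\|A_B-I\|_\infty=\|2T(I+T)^{-1}\|_\infty\le2/3 .$$

Thus $A_B$ is SDD with positive diagonal, and $c_2(A_B)/c(A_B)=\sigma(B)/\beta(B)$. ∎

It is NP-hard to approximate $\beta(B)$ within any fixed ratio below $\pi/2$ [5]. Under the unique games conjecture, the same holds for any fixed ratio below $K_G$ [19]. The SDD matrix in the last proof is computed from a rational $B$ in polynomial time, so we obtain the following.

COROLLARY 2.2. *For rational SDD matrices with positive diagonal, it is NP-hard to approximate $c(A)$ within any fixed ratio below $\pi/2$. Under the unique games conjecture, this holds for any fixed ratio below $K_G$.*

## 3. A P-matrix that no scaling makes contractive.

### 3.1. Introduction.

By Theorem 2.2, the condition $c(A)<1$ is weaker than diagonal stability. One may then hope that it holds for every P-matrix. To show that it does not, we consider

$$A_g:=\begin{bmatrix}1&0&0&g\\-1&1&0&0\\0&-1&1&0\\0&0&-1&1\end{bmatrix},\qquad g>0. \tag{3.1}$$

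Its proper principal minors equal $1$, and its determinant is $1+g$. The difficulty is that the entries of $E$ may have arbitrarily different sizes.

Take a finite probability space whose points have positive probability. Give its real random variables the inner product $\langle y,y'\rangle:=\mathbb E[yy']$. A *sign variable* is a random variable $s$ with values $\pm1$. Let $\Pi(s)$ be the orthogonal projection onto the line through $s$, and let $Q(s):=I-\Pi(s)$.

LEMMA 3.1. *Let $E$ be a scaling, $M_k:=1+1/e_k$, and $\lambda:=g/(M_1M_2M_3M_4)$. Suppose that there are sign variables $s_k$ and numbers $m_k\in[0,M_k]$, $k=1(1)4$, such that*

$$F:=\det(I+\lambda N_4N_3N_2N_1)\le0,\qquad N_k:=Q(s_k)+m_k\Pi(s_k). \tag{3.2}$$

*Then $\alpha(D_E(A_g))\ge1$.*

*Proof.* If all $m_k=1$, then $F>0$. By continuity we may therefore assume $F=0$. Take a nonzero random variable $x_0$ in the kernel of $I+\lambda N_4N_3N_2N_1$, and define $x_k:=N_kx_{k-1}/M_k$, $k=1(1)4$. Then $x_0=-gx_4$. Hence the random vector $x=(x_1,\dots,x_4)^T$ is not identically zero, and $(A_gx)_k=x_k-x_{k-1}$ for all $k$.

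Put $v:=(I+EA_g)x$, so that $D_Ev=2x-v$. With

$$\mu_k:=\langle s_k,x_{k-1}\rangle,\qquad X_k:=m_k/M_k\in[0,1],\qquad V_k:=e_k(m_k-1),$$

we have

$$v_k=e_k(N_k-I)x_{k-1}=V_k\mu_ks_k,\qquad \langle s_k,(D_Ev)_k\rangle=(2X_k-V_k)\mu_k .$$

In particular, $u:=|v|$ is a nonzero vector that is not random. Since $X_k-V_k=e_k(1-X_k)$,

$$(2X_k-V_k)^2-V_k^2=4e_kX_k(1-X_k)\ge0 .$$

It follows that $\mathbb E|D_Ev|\ge u$. So, in every absolute norm,

$$\|u\|\le\big\|\mathbb E|D_Ev|\big\|\le\mathbb E\|D_Ev\|\le\|D_E\|\,\|u\|. \qquad∎$$

### 3.2. Excluding all scalings.

THEOREM 3.1. *For all sufficiently large $g$, the P-matrix $A_g$ satisfies $c(A_g)=1$. For such $g$, no scaling makes the iteration map in* (1.2) *a contraction in any norm.*

*Proof.* The second assertion follows from the first by Lemma 2.1. Suppose that the first fails. Then there is a sequence of pairs $(g,E)$ with $g\to\infty$ and $\alpha(D_E(A_g))<1$. For $L\subseteq\{1,2,3,4\}$ put

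$$\lambda_L:=\lambda\prod_{k\in L}M_k .$$

Pass to a subsequence along which every $\lambda_L$ has a limit in $[0,\infty]$. Since $\lambda_{\{1,2,3,4\}}=g$, there is a nonempty set $K$, minimal among nonempty sets, with $\lambda_K\to\infty$. We shall take $m_k=M_k$ for $k\in K$ and $m_k\in\{0,1\}$ otherwise, and show that $F\to-\infty$. This contradicts Lemma 3.1.

The determinant (3.2) is unchanged by a cyclic permutation of the factors. It therefore suffices to treat

$$K=\{4\},\quad\{3,4\},\quad\{2,4\},\quad\{2,3,4\},\quad\{1,2,3,4\}.$$

We use a space of three points. Let $\chi_0\equiv1$, and for $i=1,2,3$ let $\chi_i$ equal $-1$ at the $i$th point and $1$ elsewhere. Write $\Pi_i,Q_i$ for $\Pi(\chi_i),Q(\chi_i)$. Unless stated otherwise the points are equally likely, so that $\langle\chi_i,\chi_j\rangle=-1/3$ for distinct $i,j\ge1$.

*Case $K=\{4\}$.* Take $(s_1,s_2,s_3,s_4)=(\chi_2,\chi_1,\chi_3,\chi_1)$ and $m_1=m_2=m_3=0$, and write $M$ for $M_4$. The product in (3.2) is the singular operator

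$$N=(I+(M-1)\Pi_1)Q_3Q_1Q_2 .$$

Direct calculation gives $\mathrm{tr}(Q_3Q_1Q_2)=10/27$ and $\langle\chi_1,Q_3Q_1Q_2\chi_1\rangle=-4/81$. Hence $\mathrm{tr}\,N=(34-4M)/81$. In dimension three, the adjugate of $Q_i$ is $\Pi_i$, and that of $I+(M-1)\Pi_1$ is $MI-(M-1)\Pi_1$. Thus

$$\mathrm{tr}\,\mathrm{adj}(N)=M\,\mathrm{tr}(\Pi_2\Pi_1\Pi_3)-(M-1)\,\mathrm{tr}(\Pi_2\Pi_1\Pi_3\Pi_1)=-\frac{4M-1}{81}.$$

As $M>1$, we obtain

$$F=1+\lambda\,\mathrm{tr}\,N+\lambda^2\,\mathrm{tr}\,\mathrm{adj}(N)\le1+\frac{34\lambda-3\lambda^2}{81}-\frac{4\lambda_K}{81}\longrightarrow-\infty .$$

*Case $|K|\ge2$.* By minimality, $\lambda_L$ is bounded for every nonempty proper subset $L$ of $K$. For $k\in K$, this gives

$$\lambda=\lambda_{\{k\}}\lambda_{K\setminus\{k\}}/\lambda_K\longrightarrow0 .$$

Since $\Pi(s_k)$ has rank one, $F$ is affine in each $m_k$. Also, $F=1$ when $\lambda=0$. Hence

$$F=1+\sum_{L\subseteq K}\lambda_L\,\pi_L(\lambda),$$

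where the polynomials $\pi_L$ depend only on the chosen sign variables and on the $m_k$ with $k\notin K$. It follows that $F=\lambda_K(\tau+o(1))+O(1)$, where $\tau:=\pi_K(0)$. This number is the trace of $N_4N_3N_2N_1$ with $N_k$ replaced by $\Pi(s_k)$ for each $k\in K$. The choices below make it negative. In the second row only, the three points have probabilities $1/8$, $1/8$, $3/4$.

| $K$ | $(s_1,s_2,s_3,s_4)$ | Other $m_k$ | $\tau$ |
|---|---|---|---|
| $\{3,4\}$ | $(\chi_1,\chi_2,\chi_1,\chi_2)$ | $m_1=m_2=0$ | $\mathrm{tr}(\Pi_2\Pi_1Q_2Q_1)=-\frac13\cdot\frac8{27}$ |
| $\{2,4\}$ | $(\chi_0,\chi_1,\chi_0,\chi_2)$ | $m_1=0,\ m_3=1$ | $\mathrm{tr}(\Pi_2\Pi_1Q_0)=\frac12\left(\frac12-\frac9{16}\right)$ |
| $\{2,3,4\}$ | $(\chi_1,\chi_1,\chi_2,\chi_3)$ | $m_1=1$ | $\mathrm{tr}(\Pi_3\Pi_2\Pi_1)=-\frac1{27}$ |
| $\{1,2,3,4\}$ | $(\chi_1,\chi_1,\chi_2,\chi_3)$ | none | $\mathrm{tr}(\Pi_3\Pi_2\Pi_1\Pi_1)=-\frac1{27}$ |

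So $F\to-\infty$ in every case. ∎

## 4. Passing from one cycle to the next.

### 4.1. Introduction.

When a cycle establishes $x_l=0$, the $l$th row and column of $A$ are deleted. When it establishes $r_l=0$, the matrix is replaced by the Schur complement of $a_{ll}$. We call a matrix obtained by any sequence of such steps a *reduced matrix* of $A$.

These steps have a simple effect on the Cayley transform. Write $(y,t)$ for a vector with $l$th component $t$ and remaining components $y$. For $|d_{ll}|<1$ and $s=\pm1$, define $D^{l,s}\in\mathbb R^{n-1,n-1}$ by

$$D^{l,s}y=y'\quad\Longleftrightarrow\quad D(y,t)=(y',st)\ \text{ for some }t. \tag{4.1}$$

In (2.1), $x_l=0$ means $(D_Ev)_l=-v_l$, and $(Ax)_l=0$ means $(D_Ev)_l=v_l$. So $D_E^{l,-1}$ and $D_E^{l,1}$ are the transforms of the two reduced matrices, with the remaining entries of $E$ unchanged. We measure them in the restricted norm $\|y\|:=\|(y,0)\|$. Note that $|d_{ll}|\le\|D\|$ in every absolute norm.

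### 4.2. The norms that survive a cycle.

The analyses in [9] and [8] carry a contraction bound through all cycles, for $p=2$ and $p=\infty$, respectively. The next theorem shows how special these norms are. We use a result of Bohnenblust [4]:

> Let $\Phi$ be a continuous function on $[0,\infty)^2$ that is symmetric, associative, positively homogeneous, and nondecreasing in each variable, with $\Phi(0,1)=1$. Then $\Phi(a,t)=(a^p+t^p)^{1/p}$ for some $p>0$, or $\Phi(a,t)=\max\{a,t\}$.

THEOREM 4.1. *For an absolute norm on $\mathbb R^n$, $n\ge3$, the following are equivalent.*

(i) *It is a weighted $p$-norm for some $p\in[1,\infty]$.*

(ii) *$\|D\|<1$ implies $\|D^{l,s}\|\le\|D\|$ for all $l$ and $s$.*

(iii) *$\|D\|<1$ implies $\|D^{l,s}\|<1$ for all $l$ and $s$.*

*Proof.* After a diagonal change of coordinates, we may assume that the coordinate vectors $\delta_i$ have norm one.

Assume (i), and let $\gamma:=\|D\|<1$. For $p<\infty$, the vectors in (4.1) satisfy

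$$\|y'\|^p+|t|^p\le\gamma^p(\|y\|^p+|t|^p),$$

so $\|y'\|\le\gamma\|y\|$. For $p=\infty$, the inequality $\max\{\|y'\|,|t|\}\le\gamma\max\{\|y\|,|t|\}$ forces $|t|\le\|y\|$, with the same conclusion. Thus (ii) holds, and (ii) clearly implies (iii).

Assume (iii), and suppose that $\|(y',t)\|<\|(y,t)\|$. By monotonicity, $y\ne0$. Using a norming functional of $(y,t)$, we obtain a matrix $D$ of rank at most one with $\|D\|<1$ and $D(y,t)=(y',t)$. Then $D^{l,1}y=y'$, so $\|y'\|<\|y\|$. Consequently, $\|y\|=\|y'\|$ implies $\|(y,t)\|=\|(y',t)\|$. For each $l$ there is therefore a function $\Phi_l$ with

$$\|(y,t)\|=\Phi_l(\|y\|,|t|). \tag{4.2}$$

For $i\ne l$ we have $\Phi_l(a,t)=\|a\delta_i+t\delta_l\|=\Phi_i(t,a)$. Using three distinct indices gives

$$\Phi_l(a,t)=\Phi_i(t,a)=\Phi_j(a,t)=\Phi_l(t,a).$$

So all the $\Phi_l$ equal one symmetric function $\Phi$. Evaluating $\|a\delta_1+a'\delta_2+t\delta_3\|$ in two ways shows that $\Phi$ is associative. The remaining hypotheses of Bohnenblust's result are inherited from the norm, and the triangle inequality gives $p\ge1$. Induction on the number of nonzero components in (4.2) proves (i). ∎

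### 4.3. What remains true for other norms.

THEOREM 4.2. *Let $A$ be a P-matrix, $A'$ a reduced matrix of $A$, and $E'$ any scaling of the order of $A'$. Consider iteration* (1.2) *for $A'$ and $E'$.*

(i) *We have $c_2(A')\le K_Gc(A)$. If $c(A)<1/K_G$, the iteration converges from every starting vector.*

(ii) *If $c(A)<1/\sqrt2$, then $D_{E'}(A')S$ has spectral radius less than one for every signature $S$. Hence the iteration converges locally at every nondegenerate fixed point, that is, one without zero components.*

(iii) *The number $1/\sqrt2$ in* (ii) *cannot be increased, even if $E'$ is restricted to be $(\mathrm{diag}(A'))^{-1}$.*

*Proof.* (i) The implication (i)⇒(ii) of Theorem 4.1, whose proof holds in every dimension, gives $c_2(A')\le c_2(A)$ when $c_2(A)<1$. If $c_2(A)=1$, this inequality is trivial. Now apply Corollary 2.1, and then Lemma 2.2(ii) to $A'$.

(ii) Suppose that $D_{E'}(A')Sy=\mu y$ for a complex $y\ne0$ and $|\mu|\ge1$. Regard $\mathbb C$ as a Euclidean plane $\mathcal V$. Then $v':=Sy$ satisfies $|D_{E'}(A')v'|\ge|v'|$. By (2.2) there is $x'\ne0$, with components in $\mathcal V$, such that $\langle x'_i,(A'x')_i\rangle\le0$ for all $i$.

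Extend $x'$ to $x\in\mathcal V^n$ by requiring $x_l=0$ at the deleted indices and $(Ax)_l=0$ at the pivoted ones. Then $Ax$ agrees with $A'x'$ at the remaining indices, so $\langle x_i,(Ax)_i\rangle\le0$ for all $i$. For every scaling $E$, (2.2) now gives a nonzero $v\in\mathcal V^n$ with $|D_E(A)v|\ge|v|$. Lemma 2.3 with $K=\sqrt2$ yields $c(A)\ge1/\sqrt2$, a contradiction.

Near a nondegenerate fixed point, the iteration is affine with matrix $D_{E'}(A')S$ for some $S$. This proves the last statement of (ii).

(iii) This is shown by Example 2 below. ∎

## 5. Examples.

*Example* 1. Let

$$A=\frac19\begin{bmatrix}41&-40&-40\\-4&5&-4\\-36&36&45\end{bmatrix},\qquad D_I(A)=\frac25\begin{bmatrix}0&2&2\\1&1&1\\1&-1&-1\end{bmatrix}.$$

In the absolute norm $\|z\|:=\max\{|z_1|,|z_2|+|z_3|\}$ we have

$$\|D_Iz\|=\tfrac45\max\{|z_1|,|z_2+z_3|\}\le\tfrac45\|z\| .$$

Thus $A$ is a P-matrix, as in the proof of Theorem 2.1, and $c(A)\le4/5$. On the other hand, take orthonormal vectors $t_1,t_2$ and $v=(3t_1,2t_2,2t_2)^T$. Then

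$$|D_Iv|=(16/5,\,2,\,2)^T\ge|v| .$$

By Lemma 2.2 and Corollary 2.1, no scaling gives a contraction in any weighted $p$-norm. The order three is minimal, since P-matrices of order two are diagonally stable.

*Example* 2. Let $1/\sqrt2<\gamma<1$, and define

$$H:=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\quad R:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad N:=\frac\gamma{\sqrt2}\begin{bmatrix}O&H\\H&O\end{bmatrix},\quad J:=\begin{bmatrix}R&O\\O&-R\end{bmatrix}.$$

Here $N$ is symmetric with $N^2=(\gamma^2/2)I$, and $J$ is skew-symmetric with $J^2=-I$. They commute because $HR=-RH$. On $\mathbb R^4\times\mathbb R^4$ put

$$D(y,y'):=(f,f),\quad f:=N(Jy+y'),\qquad \|(y,y')\|:=\max_k\big(|(Jy)_k|+|y'_k|\big).$$

The norm is absolute, since $J$ is a signed permutation matrix. With $h:=Jy+y'$ we have

$$|f_1|+|f_2|=\gamma\max\{|h_3|,|h_4|\},\qquad |f_3|+|f_4|=\gamma\max\{|h_1|,|h_2|\}.$$

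Hence $\|D\|\le\gamma$, and $A:=(I-D)(I+D)^{-1}$ is a P-matrix of order eight with $c(A)\le\gamma$.

Pivoting on the last four indices imposes $y'=f$. The reduced matrix is therefore

$$A'=(I-D')(I+D')^{-1},\qquad D'=(I-N)^{-1}NJ .$$

The matrix $D'$ is skew-symmetric, with eigenvalues $\pm\mathrm i\gamma/(\sqrt2-\gamma)$ and $\pm\mathrm i\gamma/(\sqrt2+\gamma)$. The first pair has modulus greater than one. So $A'$ has no real eigenvalue, and it has a pair of eigenvalues with negative real part.

The symmetric part of $A'$ is $(I+D'^2)(I-D'^2)^{-1}$. This is a function of $N$, hence a linear combination of $I$ and $N$, so the diagonal of $A'$ is constant. It follows that, for every $\omega>0$ and $E'=\omega(\mathrm{diag}(A'))^{-1}$, the matrix $D_{E'}(A')$ is nonsingular and has spectral radius greater than one. This proves Theorem 4.2(iii).

The failure is not merely local. Choose a right-hand side for which the fixed point $z_*$ is positive. A convergent orbit must eventually lie in the translate by $z_*$ of the stable subspace of $D_{E'}(A')$, which is a null set. Preimages of null sets under the iteration map are null, since its finitely many affine pieces are nonsingular. So the reduced iteration fails to converge from almost every starting vector, whatever the extrapolation parameter $\omega$.

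## 6. Concluding remarks.

(i) By Example 1 and Theorem 3.1, the class of P-matrices with $c(A)<1$ lies strictly between the diagonally stable matrices and all P-matrices. We do not know whether it contains every P-matrix of order three.

(ii) The Euclidean factor is accessible by convex optimization. For $0<\gamma\le1$, expanding (2.1) shows that $c_2(A)<\gamma$ iff there are scalings $Y_0,Y_1,Y_2$ with $Y_0Y_2\ge Y_1^2$ such that

$$(1+\gamma^2)(Y_1A+A^TY_1)-(1-\gamma^2)(Y_0+A^TY_2A)$$

is positive definite. This is a semidefinite feasibility problem, and $E=Y_0^{-1}Y_1$ is a corresponding scaling. It estimates $c(A)$ within the ratio $K_G$, which is the limit indicated by Corollary 2.2.

(iii) Theorem 4.2 gives the exact threshold for local convergence of all reduced problems at nondegenerate solutions. The corresponding threshold for global convergence lies between $1/K_G$ and $1/\sqrt2$, and we have not determined it.

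(iv) Our comparisons concern contraction factors. The length of a cycle in [8] also involves the constants relating the chosen norm to the maximum norm. Likewise, Theorem 3.1 excludes a contraction for (1.2), but it does not exclude convergence for other reasons, and it makes no statement about the splitting methods of [1].
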